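\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{hyperref}
\hypersetup{hidelinks}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\st}{\mathrm{s.t.}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\eps}{\varepsilon}

\title{Exact reformulations for regularized spectral approximation\\ via sign symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Deng, Li, and Zhang that reduces weighted regularized spectral approximation to a vector problem. Under their hypotheses, the problem is invariant under a group of sign changes, and the reduction follows from a single average over this group. We also include a self-contained proof of their unweighted theorem. The only result of matrix analysis that we assume is the singular value decomposition.
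\end{abstract}

\section{Introduction}

In regularized spectral approximation, a matrix $X$ is fitted to data while its singular values are penalized or constrained. Such a problem is much easier to handle when the singular vectors of a solution are known in advance, since only a vector of coefficients then remains to be found. The prototype is the Eckart--Young--Mirsky theorem on low-rank approximation \cite{eckart1936,mirsky1960}.

Deng, Li, and Zhang \cite{deng2026} recently proved two general reductions of this kind. The first \cite[Theorem~3.2]{deng2026} concerns the problem
\[
\min_{X\in\R^{m\times n}} F_1(X-A)+\mu F_2(X)\quad\st\quad G(X)\le c,
\]
where $F_1,F_2,G$ are spectral functions and $F_1$ is monotone under weak majorization. It is deduced there from Mirsky's perturbation inequality \cite{mirsky1960}, which it also contains as a special case. The second \cite[Theorem~3.8]{deng2026}, which takes up most of that paper and is our main subject, concerns the weighted problem
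\[
\min_{X\in\R^{m\times n}} \ell(\|A-BXC\|_{\rm UI})+\mu F(X)\quad\st\quad G(X)\le c.
\]
Under Assumption~\ref{ass:weighted} below, it states that $X$ may be restricted to be diagonal with respect to singular vectors of $B$ and $C$.

With a Frobenius loss and a rank constraint, the weighted problem was solved by Sondermann \cite{sondermann1986} and by Friedland and Torokhti \cite{friedland2007}. In general its minimizers depend on the norm \cite{yu2011,wang2026}. Yu and Schuurmans \cite[Theorem~4 and Remark~3]{yu2011} introduced the structural conditions used here. They obtained a diagonal solution for a sum of two unitarily invariant norms, and noted that norm constraints and increasing transformations can be allowed. For the full statement, the only proof we know is that of \cite{deng2026}. It first compresses $X$ by two projectors and then deletes the off-diagonal entries of the compression. These steps rest on three lemmas, on block matrices, direct sums, and projectors \cite[Lemmas~3.4--3.6]{deng2026}, which in turn use quoted results: a pinching inequality, Fan's inequality for diagonal entries, and the Ky Fan dominance theorem.

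This paper replaces the two steps and the three lemmas by one identity; see \eqref{eq:symmetry}. It says that certain sign changes of $X$ act on the residual $A-BXC$ by sign changes as well. The average of the resulting copies of $X$ is the required diagonal matrix, so the triangle inequality controls the loss, the regularizer, and the constraint together. The norm in the loss is used only through its definition, and no dominance theorem is needed. For the regularizer and the constraint we need to know that the Ky Fan norms are norms, which is proved in Lemma~\ref{lem:fan}.

The averaging device is classical. Fan and Hoffman \cite{fanhoffman1955} combined a symmetry with the triangle inequality to find the nearest Hermitian matrix, and averaging is the standard proof of the pinching inequality \cite{bhatia2000}. Juditsky and Nemirovski \cite{juditsky2017} average over signs to obtain diagonal solutions of convex programs, and Noferini and Poloni \cite{noferini2026} use averaging for nearness problems over affine subspaces. Our contribution is to observe that the hypotheses of \cite{deng2026} make the entire weighted problem symmetric, so that one average suffices.

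For the unweighted theorem, we derive Mirsky's inequality from Lemma~\ref{lem:fan} by differentiating along a segment. This idea comes from proofs of Lidskii's theorem by Kato \cite[Chapter~II, \S6]{kato1966} and Lewis \cite{lewis1999}; see \cite{lewis2005} for singular values. Our version needs neither analytic perturbation theory nor generalized gradients. We include it so that both theorems are proved from the same lemma, and we do not claim that it is shorter than the splitting proof of Mirsky's inequality by Li and Mathias \cite{li1999}.

\section{Preliminaries and Definitions}

This section fixes the notation, which follows \cite{deng2026}, and proves two elementary lemmas. Put $q=\min\{m,n\}$. For $X\in\R^{m\times n}$, the vector $\sigma(X)\in\R^q_+$ lists the singular values from largest to smallest, $\diag(X)\in\R^q$ lists the diagonal entries, and
\[
\|X\|_{(k)}=\sigma_1(X)+\dots+\sigma_k(X),\qquad 1\le k\le q.
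\]
We write $\Diag(x)$ for the possibly rectangular matrix with diagonal $x$ and zeros elsewhere, and $M\oplus N$ for the block diagonal matrix with blocks $M$ and $N$. Blocks may be rectangular or empty. If $U$ has orthonormal columns, then $[\,U\ U^\perp\,]$ is a completion of $U$ to an orthogonal matrix. We abbreviate singular value decomposition to SVD. When $\mu=0$, the product $\mu\cdot\infty$ may be read as $0$ throughout or as $\infty$ throughout.

\begin{definition}[Spectral Function]
Let $f:\R^q\to(-\infty,\infty]$, $f\not\equiv\infty$, be absolutely symmetric, that is, unchanged by permutations and sign changes of the coordinates. The spectral function associated with $f$ is $F(X)=f(\sigma(X))$.
\end{definition}

The singular values of $\Diag(x)$ are the numbers $|x_i|$. Hence
\begin{equation}\label{eq:spectral}
F(U\Diag(x)V^T)=f(x)\qquad\text{for all $x\in\R^q$ and all orthogonal $U,V$.}
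\end{equation}

\begin{definition}[Unitarily Invariant Norm]
A norm $\|\cdot\|_{\rm UI}$ on $\R^{m\times n}$ is unitarily invariant if it is unchanged by left and right multiplication by orthogonal matrices. Its symmetric gauge function is $\phi(x)=\|\Diag(x)\|_{\rm UI}$, so that $\|X\|_{\rm UI}=\phi(\sigma(X))$ by the SVD.
\end{definition}

\begin{definition}[Monotonicity Under Weak Majorization]
For $x,y\in\R^q_+$, we write $x\prec_w y$ if, for each $k$, every sum of $k$ entries of $x$ is at most the sum of the $k$ largest entries of $y$. A function $f$ is monotone under weak majorization if $f(x)\le f(y)$ for all such pairs.
\end{definition}

The first lemma is Ky Fan's maximum principle \cite{fan1951}, with its standard proof.

\begin{lemma}\label{lem:fan}
For $M\in\R^{m\times n}$ and $1\le k\le q$,
\[
\|M\|_{(k)}=\max\sum_{i=1}^k|u_i^TMv_i|,
\]
where the maximum is over orthonormal $u_1,\dots,u_k\in\R^m$ and orthonormal $v_1,\dots,v_k\in\R^n$. In particular, $\|\cdot\|_{(k)}$ is a unitarily invariant norm.
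\end{lemma}

\begin{proof}
Take an SVD $M=\sum_{j=1}^q\sigma_ja_jb_j^T$ and put $w_j=\frac12\sum_{i=1}^k\big((u_i^Ta_j)^2+(v_i^Tb_j)^2\big)$. Bessel's inequality gives $0\le w_j\le1$ and $\sum_jw_j\le k$. Using $|\alpha\beta|\le\frac12(\alpha^2+\beta^2)$, we get
\[
\sum_{i=1}^k|u_i^TMv_i|\le\sum_{j=1}^q\sigma_jw_j
\le k\sigma_k+\sum_{j=1}^q(\sigma_j-\sigma_k)w_j
\le k\sigma_k+\sum_{j=1}^k(\sigma_j-\sigma_k)=\|M\|_{(k)}.
\]
Equality holds for $u_i=a_i$ and $v_i=b_i$. Thus $\|\cdot\|_{(k)}$ is a maximum of seminorms. It depends only on the singular values and vanishes only at $0$.
\end{proof}

The second lemma transfers optimal solutions between two problems.

\begin{lemma}\label{lem:transfer}
Let $\Phi:\mathcal X\to(-\infty,\infty]$ and $\psi:\mathcal Y\to(-\infty,\infty]$. If $\iota:\mathcal Y\to\mathcal X$ and $\pi:\mathcal X\to\mathcal Y$ satisfy $\Phi\circ\iota=\psi$ and $\psi\circ\pi\le\Phi$, then both $\iota$ and $\pi$ send minimizers to minimizers.
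\end{lemma}

\begin{proof}
If $x^*$ minimizes $\psi$, then $\Phi(\iota(x^*))=\psi(x^*)\le\psi(\pi(X))\le\Phi(X)$ for all $X\in\mathcal X$. If $X^*$ minimizes $\Phi$, then $\psi(\pi(X^*))\le\Phi(X^*)\le\Phi(\iota(x))=\psi(x)$ for all $x\in\mathcal Y$.
\end{proof}

\section{Main Results}

\subsection{Regularized Spectral Approximation}

We treat the unweighted problem first. Nothing in this subsection is needed for the weighted problem. Given $A\in\R^{m\times n}$, $\mu\ge0$, and $c\in\R$, consider
\begin{equation}\label{prob:unweighted}
\min_{X\in\R^{m\times n}} F_1(X-A)+\mu F_2(X)\quad\st\quad G(X)\le c.
\end{equation}

\begin{assumption}\label{ass:unweighted}
The data of \eqref{prob:unweighted} satisfy the following conditions:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $F_1=f_1\circ\sigma$, $F_2=f_2\circ\sigma$, and $G=g\circ\sigma$ are spectral functions, with $f_1,f_2,g$ absolutely symmetric;
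\item $f_1$ is monotone under weak majorization.
\end{enumerate}
\end{assumption}

\begin{theorem}[{\cite[Theorem~3.2]{deng2026}}]\label{thm:unweighted}
Under Assumption~\ref{ass:unweighted}, fix any SVD $A=U\Diag(\sigma(A))V^T$ and consider
\begin{equation}\label{prob:unweighted_vector}
\min_{x\in\R^q} f_1(x-\sigma(A))+\mu f_2(x)\quad\st\quad g(x)\le c,\quad x_1\ge\dots\ge x_q\ge0.
\end{equation}
If $x^*$ solves \eqref{prob:unweighted_vector}, then $U\Diag(x^*)V^T$ solves \eqref{prob:unweighted}. If $X^*$ solves \eqref{prob:unweighted}, then $\sigma(X^*)$ solves \eqref{prob:unweighted_vector}. In particular, either both problems have optimal solutions or neither does.
\end{theorem}

\begin{proof}
Fix $X$, and put $E=X-A$, $z(t)=\sigma(A+tE)$, and $h_k(t)=\|A+tE\|_{(k)}$, with $h_0=0$. By the triangle inequality, each $h_k$ is Lipschitz on $\R$, and hence so is $z_k=h_k-h_{k-1}$. Thus $z$ is differentiable almost everywhere and is the integral of its derivative.

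At a point $t$ of differentiability, take any SVD $A+tE=\sum_{i=1}^qz_i(t)u_iv_i^T$. By Lemma~\ref{lem:fan},
\[
h_k(t+\tau)\ge\sum_{i=1}^ku_i^T(A+tE+\tau E)v_i=h_k(t)+\tau\sum_{i=1}^ku_i^TEv_i\qquad(\tau\in\R).
\]
Letting $\tau\to0$ from both sides gives $h_k'(t)=\sum_{i\le k}u_i^TEv_i$ for every $k$, so $z_i'(t)=u_i^TEv_i$. For any set $J$ of $k$ indices, Lemma~\ref{lem:fan} now bounds $\sum_{i\in J}|z_i'(t)|$ by $\|E\|_{(k)}$. Therefore
\[
\sum_{i\in J}|\sigma_i(X)-\sigma_i(A)|\le\int_0^1\sum_{i\in J}|z_i'(t)|\,dt\le\|X-A\|_{(k)}.
\]
This is Mirsky's inequality $|\sigma(X)-\sigma(A)|\prec_w\sigma(X-A)$, and it implies $f_1(\sigma(X)-\sigma(A))\le F_1(X-A)$. Together with \eqref{eq:spectral}, this shows that Lemma~\ref{lem:transfer} applies to the two objectives on their feasible sets, with $\iota(x)=U\Diag(x)V^T$ and $\pi(X)=\sigma(X)$.
\end{proof}

\subsection{Weighted Regularized Spectral Approximation}

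Let $A\in\R^{r\times s}$, $B\in\R^{r\times m}$, $C\in\R^{n\times s}$, $\mu\ge0$, and $c\in\R$, and let $\|\cdot\|_{\rm UI}$ be a unitarily invariant norm on $\R^{r\times s}$. The weighted problem is
\begin{equation}\label{prob:weighted}
\min_{X\in\R^{m\times n}} \ell(\|A-BXC\|_{\rm UI})+\mu F(X)\quad\st\quad G(X)\le c.
\end{equation}
Put $r_b=\rank(B)$, $r_c=\rank(C)$, and $p=\min\{r_b,r_c\}$. For thin SVDs $B=U_B\Sigma_BV_B^T$ and $C=U_C\Sigma_CV_C^T$, in which $\Sigma_B$ and $\Sigma_C$ are diagonal of orders $r_b$ and $r_c$, write
\[
\widetilde A=U_B^TAV_C,\qquad D=(U_B^\perp)^TAV_C^\perp.
\]

\begin{assumption}\label{ass:weighted}
The data of \eqref{prob:weighted} satisfy the following conditions:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $F=f\circ\sigma$ and $G=g\circ\sigma$ are spectral functions, with $f,g$ absolutely symmetric;
\item $\ell:\R_+\to(-\infty,\infty]$ is non-decreasing and $\ell\not\equiv\infty$;
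\item $f$ and $g$ are monotone under weak majorization;
\item $(I-P_B)AP_C=0$ and $P_BA(I-P_C)=0$, where $P_B=U_BU_B^T$ and $P_C=V_CV_C^T$;
\item the thin SVDs can be chosen so that $\widetilde A_{ij}=0$ whenever $i\ne j$.
\end{enumerate}
\end{assumption}

This is \cite[Assumption~3.3]{deng2026}. From now on the thin SVDs are chosen as in (v). Since $I-P_B=U_B^\perp(U_B^\perp)^T$ and $I-P_C=V_C^\perp(V_C^\perp)^T$, condition (iv) says that the blocks $(U_B^\perp)^TAV_C$ and $U_B^TAV_C^\perp$ vanish.

\begin{proposition}\label{prop:average}
Let Assumption~\ref{ass:weighted}(iv) and (v) hold. Given $X\in\R^{m\times n}$, put $Y=V_B^TXU_C$ and $\widehat X=V_B\Diag(\diag(Y))U_C^T$. Then
\[
\|A-B\widehat XC\|_{\rm UI}\le\|A-BXC\|_{\rm UI}
\qquad\text{and}\qquad
\|\widehat X\|_{{\rm UI}'}\le\|X\|_{{\rm UI}'}
\]
for all unitarily invariant norms $\|\cdot\|_{\rm UI}$ on $\R^{r\times s}$ and $\|\cdot\|_{{\rm UI}'}$ on $\R^{m\times n}$.
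\end{proposition}

\begin{proof}
Complete the columns of $U_B,V_B,U_C,V_C$ to orthonormal bases of $\R^r,\R^m,\R^n,\R^s$. Passing to these bases changes neither norm, and gives $A=\widetilde A\oplus D$, $B=\Sigma_B\oplus0$, $C=\Sigma_C\oplus0$, and
\begin{equation}\label{eq:blocks}
X=\begin{pmatrix}Y&X_{12}\\X_{21}&X_{22}\end{pmatrix},
\qquad
A-BXC=(\widetilde A-\Sigma_BY\Sigma_C)\oplus D.
\end{equation}
For signs $\eps_0,\eps_1,\dots,\eps_{\max\{r_b,r_c\}}\in\{\pm1\}$, define the square matrices $S=\Diag(\eps_1,\dots,\eps_{r_b})$ and $T=\Diag(\eps_1,\dots,\eps_{r_c})$, and let
\[
X_\eps=(S\oplus\eps_0I)\,X\,(T\oplus I)=\begin{pmatrix}SYT&SX_{12}\\ \eps_0X_{21}T&\eps_0X_{22}\end{pmatrix}.
\]
Since $\widetilde A$, $\Sigma_B$, and $\Sigma_C$ are diagonal, we have $S\widetilde AT=\widetilde A$, $S\Sigma_B=\Sigma_BS$, and $T\Sigma_C=\Sigma_CT$. Hence
\begin{equation}\label{eq:symmetry}
A-BX_\eps C=(S\oplus I)\,(A-BXC)\,(T\oplus I).
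\end{equation}
Thus $\|X_\eps\|_{{\rm UI}'}=\|X\|_{{\rm UI}'}$ and $\|A-BX_\eps C\|_{\rm UI}=\|A-BXC\|_{\rm UI}$.

Now average over all choices of signs. Each $\eps_i$ has mean zero, and so does $\eps_i\eps_j$ for $i\ne j$. The mean of $X_\eps$ is therefore $\Diag(\diag(Y))\oplus0=\widehat X$, and the mean of $A-BX_\eps C$ is $A-B\widehat XC$. Both claims follow from the triangle inequality.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.8]{deng2026}}]\label{thm:weighted}
Under Assumption~\ref{ass:weighted}, let $\phi$ be the symmetric gauge function of $\|\cdot\|_{\rm UI}$, put $\omega(x)=\sigma\big((\widetilde A-\Sigma_B\Diag(x)\Sigma_C)\oplus D\big)$, and consider
\begin{equation}\label{prob:weighted_vector}
\min_{x\in\R^p}\ \ell\big(\phi(\omega(x))\big)+\mu f\left(\begin{bmatrix}x\\ \mathbf 0_{q-p}\end{bmatrix}\right)
\quad\st\quad g\left(\begin{bmatrix}x\\ \mathbf 0_{q-p}\end{bmatrix}\right)\le c.
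\end{equation}
If $x^*$ solves \eqref{prob:weighted_vector}, then $V_B\Diag(x^*)U_C^T$ solves \eqref{prob:weighted}. If $X^*$ solves \eqref{prob:weighted}, then $\diag(V_B^TX^*U_C)$ solves \eqref{prob:weighted_vector}. In particular, either both problems have optimal solutions or neither does.
\end{theorem}

\begin{proof}
Put $\iota(x)=V_B\Diag(x)U_C^T$ and $\pi(X)=\diag(V_B^TXU_C)$, so that $\iota(\pi(X))=\widehat X$. By \eqref{eq:spectral} and \eqref{eq:blocks}, problem \eqref{prob:weighted_vector} is problem \eqref{prob:weighted} with $X=\iota(x)$. Taking $\|\cdot\|_{{\rm UI}'}=\|\cdot\|_{(k)}$ for $k=1,\dots,q$ in Proposition~\ref{prop:average} gives $\sigma(\widehat X)\prec_w\sigma(X)$, so $F(\widehat X)\le F(X)$ and $G(\widehat X)\le G(X)$. As $\ell$ is non-decreasing, the proposition also shows that the loss at $\widehat X$ is at most the loss at $X$. Hence $\pi$ preserves feasibility and does not increase the objective, and Lemma~\ref{lem:transfer} applies.
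\end{proof}

In particular, $\widehat X$ is optimal whenever $X$ is, which gives \cite[Proposition~3.7]{deng2026}. The proof also allows the loss to be any spectral function of $A-BXC$ that is monotone under weak majorization: use the Ky Fan norms in both inequalities of Proposition~\ref{prop:average}.

The inequalities depend on (iv) and (v) only through the symmetry \eqref{eq:symmetry}. We end with two situations in which one of these conditions fails but a symmetry remains.

First, let (v) hold and let $r_c=s$. Then (iv) says that $W=(U_B^\perp)^TAV_C$ is zero, but it is enough that the columns $w_j$ of $W$ be mutually orthogonal. Indeed, there is then an orthogonal matrix $R$ with $Rw_j=\eps_jw_j$ for all $j$. Thus $RWT=W$, and in the bases used above
\[
A-BX_\eps C=\begin{pmatrix}\widetilde A-\Sigma_BSYT\Sigma_C\\ W\end{pmatrix}=(S\oplus R)\,(A-BXC)\,T.
\]
This identity replaces \eqref{eq:symmetry}, and Theorem~\ref{thm:weighted} holds with $\omega(x)=\sigma(A-B\iota(x)C)$.

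Second, consider the counterexample of \cite{deng2026}, in which $B=C=\Diag(2,1,1)$ and the only nonzero entry of $A\in\R^{3\times3}$ is $A_{12}=1$. It is shown there that, with the singular values in non-increasing order, both (v) and the diagonal form of the solution fail. In the standard bases, however, \eqref{eq:symmetry} holds for $S=\Diag(\eps_1,\eps_2,\eps_3)$ and $T=\Diag(\eps_2,\eps_1,\eps_3)$. The average keeps the entries $X_{12}$, $X_{21}$, and $X_{33}$, so the example still has an exact reformulation in three variables, with the singular vectors of $B$ and $C$ paired differently.

\section{Conclusion}

We have proved both reformulation theorems of Deng, Li, and Zhang under their original hypotheses. The weighted theorem follows from one average over the sign symmetries of the problem, and the unweighted theorem from Ky Fan's maximum principle applied along a segment.

The averaging argument works for nonconvex and extended-valued objectives because it uses only the convexity of norms. It does not cover rank penalties or rank constraints in the weighted problem, since averaging can increase the rank. These also lie outside the weighted theorem of \cite{deng2026}.

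\end{document}
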